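\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dtot}{d_{\mathrm{tot}}}
\newcommand{\smax}{\sigma_{\max}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

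\title{Beyond the Backlog Profile: Feedback Depth and Pointwise Minimax\\
Regret in Capacity-Constrained Delayed Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much regret does a given delay vector force on a bandit convex optimizer
that can track only $C$ pending rounds?  The available guarantees are written
in terms of the backlog, grow like $T^{3/4}$ or $T^{2/3}$, and are polynomially
far from the known lower bounds.  We determine the answer up to powers of
$\log T$ for every delay vector $d$, dimension $k$, strong-convexity parameter
$\lambda\in[0,1]$, and capacity $C\ge\ln T/\ln\ln T$.  For bounded Lipschitz
losses on the unit ball, the minimax regret is
\[
 \max_{\emptyset\ne S\subseteq[T]}\ \max_{0\le r\le1}
 \left\{|S|\left[\frac r{\sqrt J}
 +\min\left\{r,\Bigl(\frac{k^2r^2}{N}\Bigr)^{1/4},
 \Bigl(\frac{k^3}{N}\Bigr)^{1/2}\right\}\right]-\lambda r^2\max S\right\}.
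\]
Here $J$ is the length of the longest feedback chain in $S$, and
$N=\min\{|S|,CJ\}$.  The lower bound holds even when the learner is given $d$.
A single learner with no advance knowledge of $d$ attains it.

The formula gives tight rates for constant delays and replaces peak backlog by
average backlog in the capacity terms.  It also shows that the backlog does not
determine the regret under curvature: two delay vectors with the same backlog
in every round have minimax rates $T^{3/4}$ and $T^{1/2}$.  Some condition on
$C$ is necessary, because the formula fails at a capacity of order
$\log\log T$.  The learner comes from minimax duality and is not
computationally efficient.
\end{abstract}

\section{Introduction}

In the model of Ryabchenko, Attias and Roy \cite{rar25,rar26}, a learner may
keep at most $C$ pending rounds under observation and never sees the feedback
of any other round.  For one-point bandit convex optimization (BCO) in
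dimension $k$, the best guarantees in this model are due to Xiang, Yang and
Shen \cite{xys}.  Let $\sigma_t$ be the backlog at round $t$, with sum $\dtot$
and maximum $\smax$, and put $A=k^2(1+\smax/C)$.  Up to logarithms, their
bounds for convex and strongly convex losses are
\[
 \sqrt{\dtot}+A^{1/4}T^{3/4}
 \qquad\text{and}\qquad
 H_A(d)+A^{1/3}T^{2/3},
 \qquad H_A(d)=\sum_t\frac{\sigma_t}{A+t}.
\]
That paper shows that the timing of the backlog matters under curvature.  It
leaves open whether the capacity terms are necessary, whether $H_A(d)$ is a
lower bound for every delay vector, and what the minimax regret is.  We answer
these questions up to logarithmic factors.

Three difficulties arise.  When a round is played, the learner does not know
whether it will be fast or slow, and a common admission probability lets slow
rounds starve fast ones.  Regret of order $\sqrt T$ calls for an exploration
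ellipsoid fitted to past feedback, and this ellipsoid is stale by the time its
own feedback arrives.  Measuring staleness by entropy introduces a dimension
factor that the true delay cost does not have.  Finally, under curvature an
unobserved round can cost much less than a constant, so the usual charge for
skipping a round is too large.

We track each round with a probability that depends only on the
\emph{younger} pending rounds.  We choose the exploration distribution by
minimizing a scoring rule over a posterior on the comparator.  The cost of a
stale choice is then the square root of its excess score, and the score is
scaled so that its range does not depend on $k$.  One harmonic-sum inequality
bounds both the tracking load and the total excess score.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{A pointwise minimax law.}  Theorem~\ref{thm:main} identifies the
minimax regret of each individual delay vector, jointly in dimension, capacity
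and curvature.  Advance knowledge of the delays is worth only logarithmic
factors.
\item \emph{The price of capacity.}  Corollary~\ref{cor:aggregate} gives
bounds in terms of average backlog that are tight for all constant delays.
There the exponents $1/4$ and $1/3$ above are correct at short horizons, and
both become $1/2$ at long horizons.
\item \emph{Temporal geometry.}  Under curvature, the delay cost of a set of
rounds depends on its size, depth and position.  Neither $H_A(d)$ nor any other
function of the backlog profile characterizes the regret
(Corollary~\ref{cor:separation}).
\end{enumerate}
Theorem~\ref{thm:small} complements these results by showing that no constant
number of slots suffices for the law to hold.  Table~\ref{tab:map} compares the
rates.

\begin{table}[t]
\centering
\caption{Result map, omitting logarithms and the trivial cap $T$.  Here
$\bar b=1+\dtot/(CT)$ and $\bar\sigma=\max_n n^{-1}\sum_{t\le n}\sigma_t$.}
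\label{tab:map}
\footnotesize
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{0.19\textwidth}YY@{}}
\toprule
Setting & Closest benchmark \cite{xys} & This work\\
\midrule
Each delay vector & No matching bounds & $\widetilde\Theta(\Psi(d))$\\
\addlinespace
Convex upper bound
& $\sqrt{\dtot}+\sqrt k\,T^{3/4}(1+\smax/C)^{1/4}$
& $\sqrt{\dtot}+\min\{\sqrt k\,T^{3/4}\bar b^{1/4},\,k^{3/2}\sqrt{T\bar b}\}$\\
\addlinespace
Strongly convex upper bound
& $H_A(d)+(kT)^{2/3}(1+\smax/C)^{1/3}$, with a known backlog bound
& $\bar\sigma+\min\{(kT)^{2/3}\bar b^{1/3},\,k^{3/2}\sqrt{T\bar b}\}$,
  with no backlog bound\\
\addlinespace
Constant-delay lower bound & $k\sqrt{T\bar b}$ & Matches both rows above\\
\bottomrule
\end{tabularx}
\end{table}

\section{Model and notation}

We use the semi-clairvoyant model of \cite{rar26} with fixed geometric scales.
Let $\B$ be the Euclidean unit ball of $\R^k$.  For $\lambda\in[0,1]$, let
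$\mathfrak F_\lambda$ be the class of differentiable, $\lambda$-strongly
convex, $2$-Lipschitz functions $\B\to[-4,4]$.  An oblivious adversary chooses
$f_t\in\mathfrak F_\lambda$ and $d_t\in\{0,\ldots,T-t\}$ for $t\in[T]$.

Round $t$ is \emph{open} at the times in $I_t=\{t,\ldots,t+d_t\}$.  The learner
plays $x_t\in\B$.  It sees $f_t(x_t)$ at the end of round $t+d_t$ exactly when
it has kept $t$ in its tracking set throughout $I_t$.  This set may never have
more than $C$ elements.  Every expiry is announced, whether or not the round
was tracked.  The learner knows $T\ge2$, $k$, $C$ and $\lambda$.  Put
\[
 \Reg_T=\sum_tf_t(x_t)-\min_{x\in\B}\sum_tf_t(x),\qquad
 R_T^*(d)=\inf_{\text{learners}}\ \sup_{f_{1:T}}\E\Reg_T .
\]
The infimum is taken with $d$ fixed, so it includes learners designed for $d$.
The backlog is $\sigma_t=|\{s<t:t\in I_s\}|$.

Throughout, $L=2+\log_2T$.  The symbols $\lesssim$ and $\asymp$ hide universal
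constants, and $\widetilde\Theta$ also hides powers of $L$.  Division by
$\lambda=0$ gives $+\infty$.

The \emph{depth} $J(S)$ of a nonempty $S\subseteq[T]$ is the largest number of
pairwise disjoint intervals $I_t$ with $t\in S$.  It is the length of the
longest chain in $S$ in which each round expires before the next is played.  By
the greedy argument for intervals, it is also the least number of times needed
to pierce every $I_t$ with $t\in S$.  At most $C$ rounds are tracked at each
piercing time, so the learner observes at most
\[
 N(S)=\min\{|S|,\,CJ(S)\}
\]
rounds of $S$.  With $n(S)=\max S$, define
\begin{gather*}
 \varepsilon(r,N)=\min\left\{r,\Bigl(\frac{k^2r^2}N\Bigr)^{1/4},
 \Bigl(\frac{k^3}N\Bigr)^{1/2}\right\},\qquad
 \omega(S,r)=|S|\left[\frac r{\sqrt{J(S)}}+\varepsilon(r,N(S))\right],\\
 \Psi(d)=\max_{\emptyset\ne S\subseteq[T]}\ \max_{0\le r\le1}
 \bigl\{\omega(S,r)-\lambda\,n(S)\,r^2\bigr\}.
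\end{gather*}

\section{The pointwise minimax law}

\begin{theorem}[Minimax regret of every delay vector]\label{thm:main}
For all $T,k,C,\lambda$ the following hold.
\begin{enumerate}
\item[(i)] Every delay vector satisfies $R_T^*(d)\gtrsim L^{-2}\Psi(d)$.
\item[(ii)] If $C\ge\ln T/\ln L$, then one learner, which is not given $d$,
satisfies $\E\Reg_T\lesssim L^{17}\Psi(d)$ for all delay vectors and all
losses in $\mathfrak F_\lambda$.
\end{enumerate}
\end{theorem}

The condition in (ii) is weaker than the condition $C\ge\ln T+1$ of
\cite{xys}.  The formula describes a near-optimal adversary.  It selects a set
$S$ of rounds and hides the comparator in a ball of radius $r$.  It gains
$r/\sqrt J$ per round because $S$ allows only $J$ stages of adaptation, and
$\varepsilon(r,N)$ per round because only $N$ values are seen.  Curvature
charges it $\lambda r^2$ for each round in which the comparator stays hidden,
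including rounds outside $S$.

\begin{corollary}[Closed form]\label{cor:closed}
Write $m=|S|$, and $J,N,n$ for $J(S),N(S),n(S)$.  Then
$\Psi(d)\asymp\max_S\{\Gamma_{\rm del}(S)+\Gamma_{\rm obs}(S)\}$, where
\begin{align*}
 \Gamma_{\rm del}(S)&=\min\left\{\frac m{\sqrt J},\ \frac{m^2}{\lambda nJ}\right\},\\
 \Gamma_{\rm obs}(S)&=\min\left\{m,\ \frac{m^2}{\lambda n},\
 m\Bigl(\frac{k^2}N\Bigr)^{1/4},\
 \Bigl(\frac{m^4k^2}{\lambda nN}\Bigr)^{1/3},\
 m\Bigl(\frac{k^3}N\Bigr)^{1/2}\right\}.
\end{align*}
\end{corollary}

\begin{corollary}[Average backlog]\label{cor:aggregate}
Let $\bar b=1+\dtot/(CT)$ and $\bar\sigma=\max_n n^{-1}\sum_{t\le n}\sigma_t$.
Then
\begin{align*}
 \Psi(d)&\lesssim\min\Bigl\{T,\ \sqrt{\dtot}
 +\min\bigl\{\sqrt k\,T^{3/4}\bar b^{1/4},\ k^{3/2}\sqrt{T\bar b}\bigr\}\Bigr\}
 &&\text{if }\lambda=0,\\
 \Psi(d)&\lesssim\min\Bigl\{T,\ \bar\sigma
 +\min\bigl\{(kT)^{2/3}\bar b^{1/3},\ k^{3/2}\sqrt{T\bar b}\bigr\}\Bigr\}
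 &&\text{if }\lambda=1.
\end{align*}
For a constant delay $d_t=\min\{\bar d,T-t\}$ with $0\le\bar d<T$, both bounds
hold with $\asymp$.
\end{corollary}

Since $\bar\sigma\le2H_A(d)+\min\{A,T\}$, these bounds contain those of
\cite{xys} up to logarithms.  They also show that curvature makes capacity
more valuable.  In fixed dimension, the convex rate is $\sqrt{T(1+\bar d)}$ at
every capacity covered by the theorem.  The strongly convex rate is
$\bar d+\sqrt{T(1+\bar d/C)}$, which keeps improving until $C$ reaches about
$\min\{\bar d,T/\bar d\}$.

\subsection{Same-profile minimax separation}

Let $T_0=\lfloor T/2\rfloor$ and $\sigma=\lfloor T^{3/4}\rfloor$.  The
\emph{queue} vector has $d_t=\min\{\sigma,T-t\}$ for $t>T_0$.  The
\emph{stack} vector has $d_t=T-t$ for $T_0<t\le T_0+\sigma$.  All other delays
are zero.

\begin{corollary}[The backlog profile is insufficient]\label{cor:separation}
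Let $k=\lambda=1$, $C=T$, and let $T$ be large.  The two vectors have the same
backlog $\sigma_t$ at every $t$, but
\[
 R_T^*(d^{\rm queue})=\widetilde\Theta(T^{3/4}),\qquad
 R_T^*(d^{\rm stack})=\widetilde\Theta(T^{1/2}).
\]
\end{corollary}

Both vectors have $H_A(d)\asymp T^{3/4}$, so $H_A(d)$ is not a pointwise lower
bound.  In the stack vector, about $T^{3/4}$ rounds never return usable
feedback.  Paying one unit to skip each of them is also polynomially
suboptimal.

\section{Rank scheduling}\label{sec:rank}

Sections~\ref{sec:rank}--\ref{sec:alg} construct the learner.  We assume
$k\le T$.  Otherwise $\varepsilon(r,N)=r$, so $\Psi(d)\ge T/4$ and every
learner satisfies Theorem~\ref{thm:main}(ii).

\paragraph{Epochs.}
Let $\Psi_t$ be the maximum defining $\Psi(d)$, restricted to $S\subseteq[t]$.
It depends only on which of $I_1,\ldots,I_t$ intersect, so it is known at the
start of round $t$.  It is nondecreasing and lies in $[1,2T]$.  Start a new
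\emph{epoch} whenever $\lfloor\log_2t\rfloor$ or $\lfloor\log_2\Psi_t\rfloor$
changes.  There are at most $2L$ epochs.  For an epoch $E$ with first round
$\tau$, set
\[
 \rho=4\Psi_\tau,\qquad
 r=\min\bigl\{1,\sqrt{\Psi_\tau/(\lambda\tau)}\bigr\}\ge T^{-1/2}.
\]
Every $t\in E$ has $t<2\tau$ and $\Psi_t<2\Psi_\tau$.  Hence
\begin{equation}\label{eq:budget}
 \omega(S,r)\le2\Psi_\tau+2\lambda\tau r^2\le\rho
 \qquad\text{for all nonempty }S\subseteq E.
\end{equation}
A round keeps the parameters of its own epoch until it expires.

\paragraph{Ranks.}
For $t\in E$ and $s\in I_t$, the \emph{rank} of $t$ at time $s$ is the number
of rounds of $E\cap[t,s]$ that are open at $s$.  Let $w_{t,s}$ be the largest
rank of $t$ up to time $s$.  It is known at the start of round $s$.  Put
$w_t=w_{t,t+d_t}$.  Let $\cW$ be the set of powers of two in $[1,T]$, and let
$W_t\in\cW$ satisfy $W_t\le w_t<2W_t$.  For $w\ge1$ define
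\[
 b_w=\max\Bigl\{1,\frac wC\Bigr\},\qquad p(w)=\frac1{6L^4b_w},\qquad
 \delta_w=\min\left\{r,\ \Bigl(\frac{k^2r^2b_w}\rho\Bigr)^{1/3},\
 \frac{k^3b_w}\rho\right\}.
\]
Note that $\delta_1\le\delta_w\le b_w\delta_1$.  Each round draws an
independent uniform $U_t\in[0,1]$ and is tracked while $U_t\le p(w_{t,s})$.
The threshold never increases, so a dropped round is never needed again.

\begin{lemma}[Rank bounds]\label{lem:rank}
For every delay vector and every epoch $E$:
\begin{enumerate}
\item[(a)] $\sum_{t\in E:\,s\in I_t}1/w_{t,s}\le L$ at every time $s$;
\item[(b)] $\sum_{t\in E}w_t\le2L\rho^2/r^2$ and
$\sum_{t\in E}\delta_{W_t}\le L\rho$.
\end{enumerate}
If $C\ge\ln T/\ln L$, the probability that the rule ever requires more than
$C$ slots is at most $1/T$.
\end{lemma}

\section{Posterior reports}\label{sec:report}

Fix a $T^{-2}$-net $\cX$ of $\B$ with $\ln|\cX|\lesssim kL$.  The learner
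replaces each observed value by a random sign $Y_t$ with mean $f_t(x_t)/4$.  By
minimax duality (Lemma~\ref{lem:bayes}), it suffices to treat a known,
finitely supported prior on $(d,f_{1:T},u)$, where $u\in\cX$ is the comparator.

\paragraph{Filtration.}
The \emph{seed} of round $t$ consists of the independent coins used to choose
its action, including $U_t$.  Its \emph{record} is the seed, together with
$Y_t$ if the round is observed.  At the end of round $s$ we first reveal the
list of expiring rounds, and then their records one at a time.  Let $\cF_s$ be
the information revealed before round $s$, and $\cG_t$ the information
revealed just before the record of round $t$.  Write $q_s$ and $q_t'$ for the
laws of $u$ given $\cF_s$ and $\cG_t$.  Let $\bar u_s$ be the mean of $q_s$,
and $v_s=\E_{q_s}\|u-\bar u_s\|^2$.

\paragraph{The score.}
Fix an epoch.  Let $\kappa(x)$ be the least element of $\{1,2,4,\ldots\}$ with
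$\|x-\bar u_\tau\|\le\kappa(x)r$.  Its level sets are called \emph{shells}.
Since $\kappa\le4\sqrt T$, there are $O(L)$ shells.

A \emph{report} $a$ partitions $\cX$ into a discarded set and some
\emph{cells}.  Each cell $A$ lies in one shell, where $\kappa$ equals
$\kappa_A$.  It carries parameters $\alpha_A\in(0,1]$, $\mu_A\in\R^k$ and
$V_A\succ0$.  The score of $a$ at $x$ is
\[
 \ell(a,x)=\sum_A\kappa_A^2\alpha_A+\kappa(x)^2\cost(a,x).
\]
Here $\cost(a,x)=2L$ if $x$ is discarded, and for $x\in A$,
\[
 \cost(a,x)=\ln\frac1{\alpha_A}+\frac{\|x-\mu_A\|^2}{4\kappa_A^2r^2}
 +\frac{\|x-\mu_A\|_{V_A^{-1}}^2+\ln\det(T^2V_A)+\tr\bigl((T^2V_A)^{-1}\bigr)-k}{8kL}.
\]
Put $\Phi(q)=\inf_a\E_q\ell(a,\cdot)$ and $\beta=64kL^3$.

\begin{lemma}[Optimal reports]\label{lem:report}
The function $\Phi$ is concave, and $0\le\Phi(q)\le2L\,\E_q\kappa^2$.  The
infimum is attained by a report $a(q)$ with the following properties.
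\begin{enumerate}
\item[(a)] $\alpha_A=q(A)$, $\mu_A=\E_q[x\mid A]$, and
$V_A=\Cov_q(x\mid A)+T^{-2}I$.
\item[(b)] $\|x-\mu_A\|_{V_A^{-1}}^2\le\beta/(4L)$ for every $x\in A$.
\item[(c)] There are $O(L^2)$ cells, and the discarded mass is $O(1/T)$.
\end{enumerate}
\end{lemma}

\paragraph{Why the scaling matters.}
The log-determinant has range of order $kL$.  Dividing it by $kL$ removes the
dimension from the range of $\Phi$, but weakens the control of a stale
covariance by the same factor.  This loses nothing, because the learner
explores with covariance $V_A/\beta$, which is smaller than $V_A$ by at least
that factor.  The mean has its own Euclidean term and is controlled at full
strength.

\section{Delay-adaptive algorithm}\label{sec:alg}

Let $\pi(x)=\max\{1,\|x\|\}$.  By Lemma~\ref{lem:ext}, the function
$f_t-\frac\lambda2\|\cdot\|^2$ has a convex $19$-Lipschitz extension $h_t$ to
$\R^k$ whose value at $X$ is determined by $f_t(X/\pi(X))$.

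\begin{algorithm}[ht]
\caption{Rank-scheduled report sampling, for a given prior}\label{alg:main}
\begin{algorithmic}[1]
\For{$t=1,\ldots,T$}
 \State Update the epoch, the ranks and $q_t$; compute $a(q_t)$.
 \State Draw $U_t$, a fair coin, $u'\sim q_t$, $Z\sim\mathcal N(0,I)$, and a
        uniform type $w\in\{0\}\cup\cW$.
 \If{the coin shows heads} $X_t\gets\bar u_t$.
 \ElsIf{$u'$ is discarded} $X_t\gets u'$.
 \ElsIf{$w\ne0$ and $U_t\le p(w)$} $X_t\gets\mu_B+\delta_wZ/\sqrt k$, where $B$ is the cell of $u'$.
 \Else{} $X_t\gets\mu_B+(V_B/\beta)^{1/2}Z$, where $B$ is the cell of $u'$.
 \EndIf
 \State Play $x_t=X_t/\pi(X_t)$.  Track the open rounds $t'\le t$ with
        $U_{t'}\le p(w_{t',t})$.
\EndFor
\end{algorithmic}
\end{algorithm}

We call the two Gaussian perturbations \emph{spherical} and \emph{elliptic},
respectively.  The posteriors and the analysis refer to
Algorithm~\ref{alg:main} as written, with no cap.  The actual learner follows
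it until more than $C$ slots would be needed, and from then on tracks nothing
and plays $0$.  It obeys the cap on every path.  By Lemma~\ref{lem:rank}, this
changes the expected regret by $O(1)$.

Let $P_t$ be the law of the record of round $t$ given $\cG_t$, and $P_{t,x}$
its law given also $u=x$.  Define the \emph{staleness} and the
\emph{information} of the round by
\[
 D_t=\E_{q_t'}\ell(a(q_t),\cdot)-\Phi(q_t'),\qquad
 \iota_t=\frac1k\sum_x\kappa(x)^2q_t'(x)\KL(P_{t,x}\|P_t).
\]
Let $\zeta_t$ be the $q_t'$-mass of the set discarded by $a(q_t)$.

\begin{lemma}[One-round inequality]\label{lem:round}
For every round $t$,
\[
 \E[h_t(X_t)-h_t(u)\mid\cG_t]\lesssim
 r\sqrt{D_t}+\delta_{W_t}\bigl(\E_{q_t}\kappa+\E_{q_t'}\kappa\bigr)
 +\sqrt{L^{13}\rho\,\delta_{W_t}\iota_t}+\zeta_t+\frac1T .
\]
\end{lemma}

\begin{lemma}[One epoch]\label{lem:epoch}
For every epoch $E$ with first round $\tau$,
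\[
 \E\Bigl[\sum_{t\in E}\bigl(h_t(X_t)-h_t(u)\bigr)\Bigm|\cF_\tau\Bigr]
 \lesssim L^{15/2}\rho\Bigl(1+\frac{\sqrt{v_\tau}}r\Bigr).
\]
\end{lemma}

The algorithm plays the posterior mean half of the time, so curvature gives it
an advantage of about $\lambda v_t/4$ over the comparator in round $t$.  The
advantage collected before an epoch pays for the term $\sqrt{v_\tau}/r$.
Appendix~\ref{app:upper} carries this out and proves
Theorem~\ref{thm:main}(ii).

\section{Planted lower bounds}

Fix $S$ and $r\in(0,1]$.  A \emph{planted instance} consists of a random point
$u$ with $\|u\|\le r$ and random differentiable, convex, $1$-Lipschitz
functions $g_t:\B\to[-3,3]$ for $t\in S$.  Its losses are
\[
 f_t(x)=\tfrac\lambda2\|x\|^2+\mathbf1\{t\in S\}\,g_t(x)\quad(t\le n(S)),\qquad
 f_t(x)=\tfrac\lambda2\|x-u\|^2\quad(t>n(S)).
\]
They belong to $\mathfrak F_\lambda$.  Through round $n(S)$, only feedback from
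$S$ is informative.  Moreover,
\begin{equation}\label{eq:plant}
 \Reg_T\ge\sum_{t\in S}\bigl(g_t(x_t)-g_t(u)\bigr)-\lambda\,n(S)\,r^2 .
\end{equation}
We call the expectation of the sum the \emph{gain}.

\begin{lemma}[Depth barrier]\label{lem:depth}
Some planted instance has gain $\gtrsim|S|\,r/\sqrt{J(S)}$ against every
learner.
\end{lemma}

\begin{lemma}[Observation barrier]\label{lem:obs}
Some planted instance has gain $\gtrsim|S|\,\varepsilon(r,N(S))/L$ against
every learner.
\end{lemma}

\paragraph{Proof idea.}
For Lemma~\ref{lem:obs}, split $S$ into phases and let a small ball take one
random-walk step per phase.  The comparator is the endpoint of the walk.  The
loss is essentially the distance to the convex hull of the current ball and the
comparator.  For up to about $k/L$ phases, this hull adds only a thin cone that
no query detects.  The learner must therefore locate each ball separately with
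its share of the $N(S)$ observations.  The comparator is optimal in every
phase.

\section{Complementary small-capacity obstruction}

The formula treats each set $S$ as if it could use all $C$ slots.  When slots
are very scarce, rounds on different time scales compete for them, and the
formula is no longer correct.

\begin{theorem}[Few slots do not suffice]\label{thm:small}
Let $k=1$ and $\lambda=0$.  For all integers $C\ge1$ and $g\ge2$, there are a
horizon $T\in[g^{2\cdot5^C},\,2g^{2\cdot5^C}]$ and a delay vector with
\[
 R_T^*(d)\ge\frac{g}{2^{C+2}(C+1)}\,\Psi(d).
\]
\end{theorem}

For fixed $C$ the gap is a power of $T$.  The choice $g=2^{5^C}$ gives
$C\asymp\log\log T$ and a gap of $2^{\Omega(\sqrt{\log T})}$, which exceeds
every power of $L$.

\section{Relation to prior work and scope}

\paragraph{Hard capacity.}
The capacity model was introduced for finitely many actions in \cite{rar25} and
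extended to convex losses in \cite{rar26}.  Independent randomized tracking
with a small overflow probability comes from these papers.  The question of
temporal placement under curvature comes from \cite{xys}, as does the
conversion of capacity into a zeroth-order query budget for constant delays.
Our rank rule resembles priority sampling over sliding windows \cite{bdm}.

\paragraph{Delayed online learning.}
The random-sign argument of Lemma~\ref{lem:depth} is the usual one for constant
delays \cite{wo}.  Skipping bounds appear in \cite{zs,rarred}, and
curvature-dependent backlog bounds in \cite{qez,rarred}.  The closest pointwise
result is due to Gatmiry and Schneider \cite{gs}.  They determine the regret of
each known transitive feedback graph up to a constant, for two actions and full
information.  Their setting has no bandit feedback, capacity or curvature.

\paragraph{Bandit convex optimization.}
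Without delay, the three nontrivial upper rates in
Corollary~\ref{cor:aggregate} are known.  The $T^{3/4}$ and $T^{2/3}$ rates come
from one-point smoothing \cite{fkm,adx}.  The rate $k^{3/2}\sqrt T$, conjectured
in \cite{ble}, was obtained by Bakhtiari, Jamieson, Lattimore and Ratliff
\cite{bjlr} with an efficient algorithm.  Rajaraman and Han \cite{rh} prove the
lower bound $\min\{\sqrt k\,T^{3/4},k^{4/3}\sqrt T\}$ for a fixed noisy loss.
Lemma~\ref{lem:obs} reaches the exponent $3/2$ by letting the loss change, and
it counts only observed rounds.  Its testing step follows Shamir \cite{shamir}.
Minimizers hidden from most queries also appear in the information-ratio lower
bounds of \cite{bls}.

\paragraph{Bayesian methods.}
We follow the minimax and information-ratio approach of \cite{rvr,bdkp}, with a
general concave potential as in \cite{ls}.  The elliptic surrogate belongs to
the family of Gaussian surrogates in \cite{ble,lg,fhlm,bjlr}, and the convex
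extension is that of \cite{fhlm}.  Lemma~\ref{lem:report} is related to the
outlier removal of Dunagan and Vempala \cite{dv}.  What we add is a score that
both selects the exploration distribution and bounds the cost of its staleness.

\paragraph{Scope.}
The results concern expected regret against an oblivious adversary, for the
Lipschitz classes $\mathfrak F_\lambda$ on the unit ball.  Smooth or stochastic
subclasses may have smaller regret.  The learner is the solution of a finite
game of enormous size, and we give no efficient implementation.  The powers of
$L$ are not optimized.  The capacity at which the law starts to hold lies
between orders $\log\log T$ and $\log T/\log\log T$, and we do not locate it.

\appendix
\section{Imported tools}

We use the inequalities of Pinsker, Hoeffding, Khintchine and Doob.  We also
use Gaussian integration by parts: for Lipschitz $\eta$, a polynomial vector
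field $F$ and $Z\sim\mathcal N(0,I)$,
\[
 \E\langle\nabla\eta(Z),F(Z)\rangle
 =\E\bigl[\eta(Z)\bigl(\langle Z,F(Z)\rangle-\operatorname{div}F(Z)\bigr)\bigr].
\]
The minimax theorem is used in the following form.  If payoffs are bounded and
the minimizer has finitely many pure strategies, then some mixed strategy
guarantees the supremum of the Bayes values over finitely supported priors.

\begin{lemma}[Bayesian reduction]\label{lem:bayes}
Let $\Lambda\ge1$.  Suppose that for each finitely supported prior on
$(d,f_{1:T},u)$ with $u\in\cX$, some capacity-$C$ learner using only signs and
expiries satisfies $\E\sum_t(f_t(x_t)-f_t(u))\le\Lambda\,\E\Psi(d)$.  Then one
capacity-$C$ learner satisfies $\E\Reg_T\lesssim\Lambda\Psi(d)$ on every
instance.
\end{lemma}

\begin{proof}
Round each action to $\cX$.  This changes each loss by at most $2T^{-2}$, and
the law of each sign by at most $T^{-2}$ in total variation.  The expected
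regret therefore changes by $O(1)$.  The rounded learner is a mixture of
deterministic capacity-$C$ policies that map histories of signs and expiries to
actions in $\cX$ and tracking decisions.  There are finitely many such
policies.  Apply the minimax theorem to the payoff
$\E\sum_t(f_t(x_t)-f_t(u))-\Lambda\Psi(d)$.  Restricting the comparator to
$\cX$ costs $O(1)$, and $\Psi(d)\ge1$.
\end{proof}

\begin{lemma}[Extension]\label{lem:ext}
For $f\in\mathfrak F_\lambda$, let $h_0=f-\frac\lambda2\|\cdot\|^2$ and
$h(x)=\pi(x)h_0(x/\pi(x))+8(\pi(x)-1)$.  Then $h$ is convex and $19$-Lipschitz
on $\R^k$, equals $h_0$ on $\B$, and satisfies
$f(x/\pi(x))\le h(x)+\frac\lambda2\|x\|^2$.
\end{lemma}

\begin{proof}
The function $h_0$ is convex and $3$-Lipschitz, with $|h_0|\le9/2$.  The
function $G(x,s)=sh_0(x/s)+8(s-1)$ is jointly convex on $\{s\ge\pi(x)\}$ and is
$3$-Lipschitz in $x$.  With $y=x/s$,
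\[
 \partial_sG=h_0(y)-\langle\nabla h_0(y),y\rangle+8\in[0,16].
\]
Thus $h(x)=\min_{s\ge\pi(x)}G(x,s)$ is convex and $19$-Lipschitz.  Finally,
$h(x)-h_0(x/\pi)=(\pi-1)(h_0(x/\pi)+8)\ge0$ and $\|x/\pi\|\le\|x\|$.
\end{proof}

\section{Proof of the rank lemma}

The open rounds of $E$ at time $s$ have distinct ranks, and $w_{t,s}$ is at
least the rank of $t$.  The sum in (a) is therefore at most $1+\ln T\le L$.

For (b), fix $w\in\cW$ and suppose that $m=|\{t\in E:w_t\ge w\}|$ is positive.
Set $s_0=\tau-1$.  Let $s_j$ be the first time at which $w$ rounds of $E$ later
than $s_{j-1}$ are simultaneously open, with $s_j=\infty$ if there is no such
time.  For finite $s_j$, let $G_j$ be the set of these rounds.  Their count
rises by at most one per step, so $|G_j|=w$.  The sets
$G_j\subseteq(s_{j-1},s_j]$ are disjoint, and $s_j$ pierces $G_j$.  Hence
$S=\bigcup_jG_j$ satisfies $J(S)\le|S|/w$ and $N(S)\le|S|/b_w$.

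Suppose $t\in E$ has rank at least $w$ at time $s$, and choose $j$ with
$s_{j-1}<t\le s_j$.  At time $s$, at least $w$ rounds of $E$ later than
$s_{j-1}$ are open, so $s_j\le s$.  Thus $t$ is open at $s_j$, and $t\in G_j$.
This shows that $|S|\ge m$.  Now \eqref{eq:budget} gives
\[
 r\sqrt{mw}\le\rho,\qquad
 \min\bigl\{mr,\ (k^2r^2m^3b_w)^{1/4},\ (k^3mb_w)^{1/2}\bigr\}\le\rho .
\]
In each of its three cases, the second inequality rearranges to say that $m$
times the corresponding term of $\delta_w$ is at most $\rho$.  Hence
$mw\le\rho^2/r^2$ and $m\delta_w\le\rho$.  Summing over $w\in\cW$ proves (b).

Given $d$, the number of rounds tracked at time $s$ is a sum of independent
indicators.  We have $p(w)\le C/(6L^4w)$, and there are at most $2L$ epochs.  By
(a), the mean of the sum is $\mu\le C/(3L^2)$.  The probability that it reaches
$C$ is at most $\mu^C/C!\le(e\mu/C)^C\le L^{-2C}\le T^{-2}$.  A union bound
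over $s$ finishes the proof.\qed

\section{Proof of the report lemma}

Since $\ln z+1/z\ge1$ for $z>0$, we have
$\ln\det(T^2V)+\tr((T^2V)^{-1})\ge k$.  All three terms of the cost are
therefore nonnegative.  The function $\Phi$ is an infimum of nonnegative linear
functions, so it is concave and nonnegative.  Discarding everything gives
$\Phi(q)\le2L\,\E_q\kappa^2$.

We may discard all points of zero mass.  For a fixed partition, differentiation
shows that the optimal parameters are those in (a).  There are finitely many
partitions, so an optimal report exists.  With these parameters, a cell
contributes
\begin{equation}\label{eq:cell}
 \kappa_A^2\alpha_A\Bigl(1+\ln\frac1{\alpha_A}+\gamma_A\Bigr),\qquad
 \gamma_A=\frac{\tr\Cov_q(x\mid A)}{4\kappa_A^2r^2}
 +\frac{\ln\det(I+T^2\Cov_q(x\mid A))}{8kL}\in\Bigl[0,\frac12\Bigr].
\end{equation}
The bound on $\gamma_A$ holds because $A$ lies in a ball of radius $\kappa_Ar$,
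its covariance is at most $I$, and $\ln(1+T^2)\le2L$.

In an optimal report, each point of a cell has cost at most $2L$, since
otherwise discarding it would lower the score.  This gives
$\alpha_A\ge e^{-2L}$ and $\|x-\mu_A\|_{V_A^{-1}}^2\le16kL^2$, which is (b).

Suppose two cells of one shell have masses within a factor of two.  By
\eqref{eq:cell}, merging them saves at least the binary entropy of $1/3$ per
unit of weighted mass, and costs at most $1/2$.  That entropy exceeds $0.63$,
which contradicts optimality.  Each shell therefore has $O(L)$ cells.

Finally, suppose a shell has discarded mass $z>0$.  Turning this mass into a
cell cannot help, so $2L\le3/2+\ln(1/z)$ and $z\lesssim T^{-2}$.  Summing over
the $O(L)$ shells proves (c).\qed

\section{Proof of the one-round inequality}

Condition on $\cG_t$ and drop the index $t$.  Write $\delta=\delta_W$ and
$b=b_W$.  The seed of this round has affected nothing revealed so far.  It
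therefore has its original law and is independent of $(d,f_{1:T},u)$.

Let $\bar f$ be the conditional mean of the loss, and $f_x$ its conditional
mean given also $u=x$.  Let $\bar h$ and $h_x$ be their extensions.  The
extension is affine in the loss, so these are the corresponding conditional
means of $h_t$.  Put $e_x(X)=(\bar f-f_x)(X/\pi(X))$, so that
$\bar h-h_x=\pi e_x$.

Since $k/T^2\le r^2\le1$, every cell satisfies
\begin{equation}\label{eq:size}
 \|\mu_A-\bar u_\tau\|\le\kappa_Ar,\qquad
 \tr V_A\le2\min\{1,\kappa_A^2r^2\}.
\end{equation}
In particular, $\E\pi(X)^4\lesssim1$ under every Gaussian used by the
algorithm.

If $\delta=r$, the Lipschitz property bounds the left side of
Lemma~\ref{lem:round} by
\[
 19\,\E\|X_t-\bar u_\tau\|+19\,\E\|u-\bar u_\tau\|
 \lesssim r(\E_q\kappa+\E_{q'}\kappa),
\]
and we are done.  Two cases remain.
\begin{itemize}
\item In the \emph{elliptic case}, $\rho\delta=k^3b$.
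\item In the \emph{spherical case}, $\rho\delta=k^2r^2b/\delta^2$.  Here
$\delta^3=(r^2/k)(k^3b/\rho)\ge r^2\delta/k$, so $r/\sqrt k\le\delta\le r$.
\end{itemize}
In both cases $kb\le\rho\delta$.

\paragraph{Step 1: what staleness controls.}
For a cell $A$ of $a(q)$, let $\alpha_A',\mu_A',V_A'$ be the parameters in
Lemma~\ref{lem:report}(a) computed from $q'$.  Put
\[
 \bar y_A=V_A^{-1/2}(\mu_A'-\mu_A),\qquad Q_A=V_A^{-1/2}V_A'V_A^{-1/2},\qquad
 \Delta_A=\|\bar y_A\|^2+\tr Q_A-k-\ln\det Q_A .
\]
Keep the partition, refit the parameters to $q'$, and discard the cells with
$\alpha_A'=0$.  The resulting expected score is at least $\Phi(q')$.  Computing
the improvement gives
\[
 D\ge\sum_A\left[\kappa_A^2\Bigl(\alpha_A'\ln\frac{\alpha_A'}{\alpha_A}
 -\alpha_A'+\alpha_A\Bigr)+\frac{\alpha_A'\|\mu_A'-\mu_A\|^2}{4r^2}
 +\frac{\alpha_A'\kappa_A^2\Delta_A}{8kL}\right],
\]
where terms multiplied by $\alpha_A'=0$ are zero.  The first parenthesis is at
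least $(\alpha_A'-\alpha_A)^2/(2\alpha_A+2\alpha_A')$, and $\beta\ge8kL$.  By
Cauchy--Schwarz,
\begin{equation}\label{eq:stale}
 \sum_A\Bigl[\kappa_Ar|\alpha_A'-\alpha_A|+\alpha_A'\|\mu_A'-\mu_A\|
 +\alpha_A'\kappa_Ar\sqrt{\Delta_A/\beta}\Bigr]\lesssim r\sqrt D .
\end{equation}

\paragraph{Step 2: surrogates.}
For a convex $19$-Lipschitz $h$, write
$h[A]=\E h(\mu_A+(V_A/\beta)^{1/2}Z)$.  Fix a cell $A$.  Let
$X=\mu_A+(V_A/\beta)^{1/2}Z$ in the elliptic case, and
$X=\mu_A+\delta Z/\sqrt k$ in the spherical case.  For $x\in A$ we construct
$\phi_h(x)=\E[K_x(Z)h(X)]$, with $K_x$ independent of $h$, such that
\begin{align}
 \phi_h(x)-h(x)&\lesssim\delta+1/T,\label{eq:s1}\\
 h[A]-\E_{q'}[\phi_h(x)\mid A]&\lesssim
 \|\mu_A'-\mu_A\|+\kappa_Ar\sqrt{\Delta_A/\beta}+\kappa_A\delta+1/T,\label{eq:s2}\\
 \E[K_x(Z)^2\pi(X)^2]&\lesssim L^6\kappa_A^2\,\rho\delta/(kb).\label{eq:s3}
\end{align}

\emph{Spherical case.}  Take $K_x=1+\sqrt k\,\langle Z,x-\mu_A\rangle/\delta$.
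Integration by parts gives
\[
 \phi_h(x)=\E h(X)+\langle\E\nabla h(X),x-\mu_A\rangle .
\]
By convexity,
$h(x)\ge\E[h(X)+\langle\nabla h(X),x-X\rangle]\ge\phi_h(x)-19\delta$, which is
\eqref{eq:s1}.  Next, $\E h(X)\ge h(\mu_A)$ and
$h[A]-h(\mu_A)\lesssim\kappa_Ar/\sqrt\beta\le\kappa_A\delta$.  This gives
\eqref{eq:s2}.  Since $\|x-\mu_A\|\le2\kappa_Ar$, Cauchy--Schwarz bounds the
left side of \eqref{eq:s3} by a constant times
$k\kappa_A^2r^2/\delta^2=\kappa_A^2\rho\delta/(kb)$.

\emph{Elliptic case.}  Put $\eta(z)=h(\mu_A+(V_A/\beta)^{1/2}z)$ and
$y=V_A^{-1/2}(x-\mu_A)$, so that $h(x)=\eta(\sqrt\beta\,y)$.  With
$\chi=1+\langle y,Z\rangle/\sqrt\beta$, define
\[
 \phi_h(x)=\E\bigl[\chi\cdot\bigl(\eta(Z)
 +\langle\nabla\eta(Z),\sqrt\beta\,y-Z\rangle\bigr)\bigr].
\]
This is an average of tangent planes with weights of mean one.  The gap between
$h(x)$ and each tangent plane lies in $[0,38\|x-X\|]$.  By
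Lemma~\ref{lem:report}(b), $\chi$ has variance at most $1/(4L)$, so its
negative part satisfies $\E\chi_-^2\le e^{-2L}\le T^{-2}$.  Hence
\[
 \phi_h(x)-h(x)\le38\,\E[\chi_-\|x-X\|]\lesssim1/T,
\]
which proves \eqref{eq:s1}.

Integration by parts gives the kernel
\[
 K_x=\chi\cdot\bigl(2+\sqrt\beta\,\langle y,Z\rangle+k-\|Z\|^2\bigr)-1-\|y\|^2 .
\]
Because $\|y\|^2\le\beta$ and $k\le\beta$, we have
$(\E K_x^4)^{1/4}\lesssim\beta$.  Since
$\beta^2\asymp L^6k^2=L^6\rho\delta/(kb)$, this proves \eqref{eq:s3}.

For \eqref{eq:s2}, let
\[
 H=\E[Z\nabla\eta(Z)^\top],\qquad
 \psi=\E\bigl[Z\bigl(\eta(Z)-\eta(0)-\langle\nabla\eta(Z),Z\rangle\bigr)\bigr].
\]
Expanding the definition of $\phi_h$ yields
\[
 \phi_h(x)=h[A]+\langle\E\nabla h(X),x-\mu_A\rangle
 +\langle H,yy^\top-I\rangle+\langle\psi,y\rangle/\sqrt\beta .
\]
The matrix $H$ is the Hessian at zero of the convex function
$z\mapsto\E\eta(z+Z)$, so $H\succeq0$.  By the Lipschitz property and
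\eqref{eq:size}, both $\tr H=\E\langle\nabla h(X),X-\mu_A\rangle$ and
$\|\psi\|$ are $O(\kappa_Ar/\sqrt\beta)$.

Under $q'(\cdot\mid A)$, the vector $y$ has mean $\bar y_A$ and second moment
$Q_A-T^{-2}V_A^{-1}+\bar y_A\bar y_A^\top$.  We have
$\|\bar y_A\|\le\sqrt{\Delta_A}$.  We also have
$I-Q_A\preceq\sqrt{2\Delta_A}\,I$, because $z-1-\ln z\ge(1-z)^2/2$ on $(0,1]$.
Lastly, $V_A\succeq T^{-2}I$ gives
\[
 T^{-2}\langle H,V_A^{-1}\rangle
 =T^{-2}\beta^{-1/2}\,\E\langle\nabla h(X),V_A^{-1/2}Z\rangle\le19/T .
\]
Substituting these bounds in the expansion proves \eqref{eq:s2}.

\paragraph{Step 3: information.}
The round is observed exactly when $U_t\le p(w_t)$, and
$p(W)/2\le p(w_t)\le p(W)$.  There are at most $L$ types.  So for each cell
$B$, with probability at least $\alpha_Bp(W)/(4L)$ the round is observed and
uses the elliptic Gaussian of $B$.  The same holds for the spherical Gaussian
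of radius $\delta$.

Given a seed for which the round is observed, Pinsker's inequality bounds the
divergence between the two laws of $Y_t$ below by $e_x(X_t)^2/32$.  Let
$\|\cdot\|_B$ be the $L^2$ norm under the Gaussian of cell $B$.  For either of
the two families of Gaussians,
\begin{equation}\label{eq:info}
 \sum_B\alpha_B\sum_x\kappa(x)^2q'(x)\|e_x\|_B^2\lesssim L^5kb\,\iota .
\end{equation}

\paragraph{Step 4: coupling the cells.}
Treat the discarded set as one extra label, for which $h[\cdot]$ is the
conditional $q$-mean of $h$.  Then $\alpha$ and $\alpha'$ are probability
vectors on labels.  By Jensen's inequality,
$\bar h(\bar u_t)\le\sum_B\alpha_B\bar h[B]$ and $\bar h(\mu_B)\le\bar h[B]$.
The expected spherical radius is at most $\max_wp(w)\delta_w\le\delta_1\le\delta$.
Therefore
\[
 \E[h_t(X_t)-h_t(u)\mid\cG_t]
 \le\sum_B\alpha_B\bar h[B]-\sum_xq'(x)h_x(x)+19\delta .
\]

Couple $B\sim\alpha$ and $A\sim\alpha'$ as follows.  Give mass
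$\min\{\alpha_A,\alpha_A'\}$ to the matched pair $(A,A)$.  Give mass
$(\alpha_B-\alpha_B')_+(\alpha_A'-\alpha_A)_+/\theta$ to the unmatched pair
$(B,A)$, where $\theta=\sum_A(\alpha_A'-\alpha_A)_+$.  If $\theta=0$ there are
no unmatched pairs.  Then draw $x\sim q'(\cdot\mid A)$.  It remains to bound
the mean of $\bar h[B]-h_x(x)$.  Pairs involving the extra label contribute
$O(\zeta+1/T)$.

For an unmatched pair of cells, \eqref{eq:size} gives
\[
 \bar h[B]-h_x(x)\le(\bar h-h_x)[B]+O(\kappa_Ar+\kappa_Br).
\]
By \eqref{eq:stale}, the last term contributes $O(r\sqrt D)$.  The first term
is $O(\|e_x\|_B)$ in the elliptic norm.  The unmatched outcomes have total mass
at most $\theta$, and the outcome $(B,x)$ has mass at most
$\alpha_Bq'(x)/\theta$.  By Cauchy--Schwarz and \eqref{eq:info}, the first term
contributes $O(\sqrt{L^5kb\,\iota})=O(\sqrt{L^5\rho\delta\iota})$.

For a matched cell, write
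\[
 \bar h[A]-h_x(x)=\bigl(\bar h[A]-\phi_{\bar h}(x)\bigr)
 +\E[K_x\,\pi\,e_x]+\bigl(\phi_{h_x}(x)-h_x(x)\bigr).
\]
By \eqref{eq:s2}, \eqref{eq:s1} and \eqref{eq:stale}, the outer terms
contribute $O(r\sqrt D+\delta\,\E_q\kappa+1/T)$.  For the middle term, use
\eqref{eq:s3} and $\min\{\alpha_A,\alpha_A'\}\le\sqrt{\alpha_A\alpha_A'}$.  Its
contribution is at most a constant times
\[
 \sqrt{\frac{L^6\rho\delta}{kb}}\
 \sum_A\Bigl(\alpha_A\kappa_A^2\sum_{x\in A}q'(x)\|e_x\|_A^2\Bigr)^{1/2}
 \lesssim\sqrt{\frac{L^6\rho\delta}{kb}}\,\sqrt{L^2\cdot L^5kb\,\iota}
 =\sqrt{L^{13}\rho\delta\iota}.
\]
Here we used \eqref{eq:info} and the bound $O(L^2)$ on the number of cells.
This proves Lemma~\ref{lem:round}.\qed

\section{Proof of the upper bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Condition on $\cF_\tau$, and put $\bar\kappa^2=\E_{q_\tau}\kappa^2$.  Then
$\bar\kappa\le1+2\sqrt{v_\tau}/r$.  We use the functions $\kappa,\ell,\Phi$ of
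this epoch at all later times.  The event $t\in E$ is $\cF_t$-measurable, so we
may sum Lemma~\ref{lem:round} over $t\in E$ and take expectations.

\emph{Staleness.}  The posteriors form a martingale and $\Phi$ is concave.
Hence $g_s=\Phi(q_s)-\E[\Phi(q_{s+1})\mid\cF_s]$ is nonnegative, and
\[
 \E\sum_{s\ge\tau}g_s\le\Phi(q_\tau)\le2L\bar\kappa^2 .
\]
For $s\ge t$, let $D_{t,s}=\E_{q_s}\ell(a(q_t),\cdot)-\Phi(q_s)\ge0$.  Then
$D_{t,t}=0$ and $\E[D_{t,s+1}-D_{t,s}\mid\cF_s]=g_s$, which does not depend on
$t$.  Concavity also gives $D_t\le\E[D_{t,t+d_t+1}\mid\cG_t]$, and $w_t$ is
$\cG_t$-measurable.  Since $1/w_{t,s}$ is nonincreasing in $s$, summation by
parts gives
\[
 \frac{D_{t,t+d_t+1}}{w_t}\le\sum_{s\in I_t}\frac{D_{t,s+1}-D_{t,s}}{w_{t,s}} .
\]
The coefficient $\mathbf1\{t\in E,\ s\in I_t\}/w_{t,s}$ is $\cF_s$-measurable.
By Lemma~\ref{lem:rank}(a),
\[
 \E\sum_{t\in E}\frac{D_t}{w_t}
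 \le\E\sum_{s\ge\tau}g_s\sum_{t\in E:\,s\in I_t}\frac1{w_{t,s}}
 \le2L^2\bar\kappa^2 .
\]
Cauchy--Schwarz and Lemma~\ref{lem:rank}(b) now give
$\E\sum_{t\in E}r\sqrt{D_t}\le2L^{3/2}\rho\bar\kappa$.

\emph{Information.}  Let
$\operatorname{Ent}(q)=\sum_x\kappa(x)^2q(x)\ln(1/q(x))$.  It is nonnegative
and concave, so no revealing step increases it in conditional expectation.  By
Bayes' rule, revealing the record of round $t$ decreases it by exactly
$k\iota_t$ in conditional expectation.  For $M=16T|\cX|$, the inequalities
$z\ln(1/z)\le z\ln M+1/M$ and $\kappa^2\le16T$ give
\[
 k\,\E\sum_{t\in E}\iota_t\le\operatorname{Ent}(q_\tau)
 \le\bar\kappa^2\ln M+1\lesssim kL\bar\kappa^2 .
\]
Cauchy--Schwarz and Lemma~\ref{lem:rank}(b) give
$\E\sum_{t\in E}\sqrt{L^{13}\rho\,\delta_{W_t}\iota_t}\lesssim L^{15/2}\rho\bar\kappa$.

\emph{Remaining terms.}  The posterior mean of $\kappa(u)$ is a martingale
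along all revealing steps.  By Doob's inequality, its maximum has expectation
at most $2\bar\kappa$.  By Lemma~\ref{lem:rank}(b), the second term of
Lemma~\ref{lem:round} therefore contributes at most $4L\rho\bar\kappa$.
Finally, $\E[\zeta_t\mid\cF_t]\lesssim1/T$ by Lemma~\ref{lem:report}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Given $\cF_t$, both $X_t$ and $u$ have mean $\bar u_t$.  With probability one
half, $X_t=\bar u_t$.  Otherwise $X_t$ is a discarded point, or a cell mean
plus a centered perturbation with second moment at most $\tr V_B+\delta_1$.  By
the law of total variance,
\[
 \E[\|X_t\|^2-\|u\|^2\mid\cF_t]\le\tfrac12(v_t+1/T+\delta_1)-v_t .
\]
The terms $\delta_1$ sum to at most $L\rho$ in each epoch.  Lemmas~\ref{lem:ext}
and~\ref{lem:epoch} give, for a universal constant $c$,
\[
 \E\sum_t\bigl(f_t(x_t)-f_t(u)\bigr)
 \le\E\sum_{\text{epochs}}cL^{15/2}\rho\Bigl(1+\frac{\sqrt{v_\tau}}r\Bigr)
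 -\frac\lambda4\,\E\sum_tv_t .
\]
If $r=1$, then $\sqrt{v_\tau}/r\le1$.  Otherwise $\lambda\tau r^2=\rho/4$, and
the AM--GM inequality gives
\[
 cL^{15/2}\rho\,\frac{\sqrt{v_\tau}}r
 \le\frac{\lambda\tau v_\tau}{8L}+8c^2L^{16}\rho .
\]

The process $v_t$ is a nonnegative supermartingale, and the start $\tau$ of the
$j$th epoch is a stopping time.  Hence
$\E[v_\tau\mathbf1\{t\le\tau\le T\}]\le\E v_t$ for every $t$.  Summing over $t$
gives $\E[\tau v_\tau\mathbf1\{\tau\le T\}]\le\E\sum_tv_t$.  There are at most
$2L$ epochs, so the negative term absorbs all the variance terms.

Since $\rho\le4\Psi(d)$, the Bayesian regret is $O(L^{17}\,\E\Psi(d))$.
Enforcing the cap adds $O(1)$, and Lemma~\ref{lem:bayes} completes the proof.
\end{proof}

\section{Proof of the lower bound}

Write $m=|S|$, $J=J(S)$ and $N=N(S)$.

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
Partition $S$ into $J$ groups, each pierced by one time, with sizes $m_j$.
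Draw independent uniform signs $\theta_j$ and fix a unit vector $e$.  Put
$g_t(x)=\theta_j\langle e,x\rangle$ on group $j$.  Every round of a group is
played before any feedback from that group arrives.  Thus $x_t$ is independent
of its own sign, and $\E g_t(x_t)=0$.  Take
$u=-r\operatorname{sign}(\sum_jm_j\theta_j)\,e$.  By Khintchine's inequality,
the gain is
\[
 r\,\E\Bigl|\sum_jm_j\theta_j\Bigr|\gtrsim r\Bigl(\sum_jm_j^2\Bigr)^{1/2}
 \ge\frac{rm}{\sqrt J}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:obs}]
Let $\varepsilon=\varepsilon(r,N)$ and $P_0=\max\{1,N\varepsilon^2/k^2\}$.  The
definition of $\varepsilon$ gives $P_0\le\min\{k,m\}$ and
$P_0\varepsilon^2\le r^2$.  For a small universal $c_0>0$, set
\[
 P=\Bigl\lceil\frac{c_0P_0}L\Bigr\rceil\le P_0,\qquad
 \gamma=\frac{c_0^2\varepsilon}{L\sqrt k},\qquad r_0=\frac{\gamma\sqrt k}6 .
\]
Split the first $P\lfloor m/P\rfloor\ge m/2$ rounds of $S$, in order, into $P$
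equal phases.  Put $g_t=0$ on the remaining rounds of $S$.

Draw $\xi_1,\ldots,\xi_P$ independently and uniformly from $\{\pm\gamma\}^k$.
Let $z_j=\xi_1+\cdots+\xi_j$, and let $\B_j$ be the ball of radius $r_0$ around
$z_j$.  Let $u=z_P$ if $\|z_P\|\le r$, and $u=0$ otherwise.  Draw independent
$\nu_t\sim\mathcal N(0,c_0/L)$, and let $\bar\nu_t$ be $\nu_t$ clipped to
$[-1,1]$.  With $\varphi(s)=\sqrt{s^2+r_0^2}-r_0$, define in phase $j$
\[
 g_t(x)=\varphi\bigl(\dist(x,\conv(\B_j\cup\{u\}))\bigr)+\bar\nu_t,\qquad
 g_t^\circ(x)=\varphi\bigl(\dist(x,\B_j)\bigr)+\nu_t .
\]
The function $g_t$ is convex, $1$-Lipschitz, bounded by $3$ on $\B$, and
minimized at $u$.  It is differentiable because the squared distance to a
convex set is.  We first run the learner in the \emph{reference game}, with
$g_t^\circ$ in place of $g_t$.

\emph{The learner misses the ball.}  Flip coordinate $i$ of $\xi_j$.  Let $a$
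and $a_i$ be the distances from $x$ to the center of $\B_j$ before and after
the flip.  The value $g_t^\circ(x)$ in phase $j$ is unchanged unless
$a+a_i\ge r_0$.  In that case it changes by at most
\[
 |a-a_i|=\frac{|a^2-a_i^2|}{a+a_i}
 \le\frac{4\gamma|x_i-z_{j,i}|}a+\frac{4\gamma^2}{r_0},
\]
with $0/0=0$.  For every $x$, the squared changes therefore sum over $i$ to
$O(\gamma^2)$.

Let $\KL_{j,i}$ be the divergence between the laws of the learner's transcript
before and after the flip, stopped at the last play of phase $j$ and averaged
over $\xi$.  Earlier phases do not involve $\xi_j$, and later phases have not
begun.  So only observed rounds of phase $j$ contribute to the chain rule.  At
most $N$ rounds of $S$ are observed on any path.  Hence
\[
 \frac1{Pk}\sum_{j,i}\KL_{j,i}\lesssim\frac L{c_0}\cdot\frac{\gamma^2N}{Pk}
 \le c_0^2 .
\]

Choose a round $t$ uniformly from the phases, let $j$ be its phase, and choose
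$i$ uniformly.  For small $c_0$, Pinsker's inequality shows that the sign of
$(x_t-z_{j-1})_i$ differs from that of $\xi_{j,i}$ with probability at least
$1/4$.  Each such error gives $|x_{t,i}-z_{j,i}|\ge\gamma$.  With probability
at least $1/8$, there are at least $k/8$ errors in round $t$.  In that event
$\|x_t-z_j\|\ge\gamma\sqrt{k/8}\ge2r_0$, so $\dist(x_t,\B_j)\ge r_0$.

\emph{The cone stays hidden.}  Consider three events in the reference game.
\begin{enumerate}
\item $\|z_P\|\le r$.  By Markov's inequality, this fails with probability at
most $Pk\gamma^2/r^2\le c_0^4$.
\item No $\nu_t$ is clipped.  This fails with probability at most
$2Te^{-L/(2c_0)}$.
\item For every $j$ and every round $t$ of phase $j$,
$\langle x_t-z_j,z_P-z_j\rangle\le r_0\|x_t-z_j\|$.  The pair $(x_t,z_j)$ is
independent of $\xi_{j+1},\ldots,\xi_P$, and $P-j\le c_0k/L$.  By Hoeffding's
inequality, this event fails with probability at most $Te^{-L/(72c_0)}$.
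\end{enumerate}
For small $c_0$, all three hold with probability at least $15/16$.  Suppose
they do, and let $x_t\notin\B_j$.  The halfspace supporting $\B_j$ at the point
nearest to $x_t$ contains $u$, so adding $u$ to the hull does not change the
distance from $x_t$.  If $x_t\in\B_j$, both distances are zero.  Thus
$g_t(x_t)=g_t^\circ(x_t)$, and by induction the two games have the same plays
through round $n(S)$.

In the planted game, $g_t(x_t)-g_t(u)$ is always nonnegative.  For a uniform
round of the phases, it is at least $\varphi(r_0)=(\sqrt2-1)r_0$ with
probability at least $1/16$.  The gain is therefore
$\gtrsim mr_0\gtrsim m\varepsilon/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The planted instances are drawn before play, so their average regret bounds
$R_T^*(d)$ from below.  By \eqref{eq:plant} and the two lemmas, there is
$\theta\asymp1/L$ with $\theta\le1$ such that
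\[
 R_T^*(d)\ge\theta\,\omega(S,r')-\lambda\,n(S)\,r'^2
 \qquad\text{for all $S$ and all }r'\in(0,1].
\]
Take $r'=\theta r$, where $(S,r)$ attains $\Psi(d)$.  Since
$\omega(S,\theta r)\ge\theta\,\omega(S,r)$, we obtain
$R_T^*(d)\ge\theta^2\Psi(d)$.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
Let $F(r)$ be either summand of $\omega(S,r)$, and put $a=\lambda n$.  The
function $F$ is nondecreasing and satisfies $F(r/2)\ge F(r)/2$.  Let $r_*$ be
the largest $r\le1$ with $F(r)\ge ar^2$.  Evaluating at $r_*/2$ for the lower
bound gives
\[
 F(r_*)/4\le\max_{r\le1}\{F(r)-ar^2\}\le F(r_*).
\]
Moreover, $F(r_*)$ is the largest $v$ with $F(\min\{1,\sqrt{v/a}\})\ge v$.
Solving this inequality term by term gives $\Gamma_{\rm del}$ and
$\Gamma_{\rm obs}$.  To bound the maximum for the sum, give each summand half
of the penalty.  This changes the two expressions by at most a factor of two.
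\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:aggregate}]
Partition $S$ into $J$ pierced groups of sizes $m_j$.  Each pair in a group is
counted in the backlog of its later member.  Hence
\[
 \frac{m^2}J\le\sum_jm_j^2\le m+2\sum_{t\le n}\sigma_t,
 \qquad\text{and so}\qquad\frac{m^2}N\le2T\bar b .
\]
Substituting these bounds and $m\le n\le T$ in Corollary~\ref{cor:closed} gives
both upper bounds.  For a constant delay, take $S=[T]$.  Then
$J\le2T/(\bar d+1)$ and $N\lesssim T/\bar b$, while $\dtot\le T\bar d$ and
$\bar\sigma\le\bar d$.  Corollary~\ref{cor:closed} gives the matching lower
bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
Both vectors have $\sigma_t=\min\{\sigma,(t-1-T_0)_+\}$.  Since $C=T$, we have
$N=m$ and $\max_S\Gamma_{\rm obs}(S)=\sqrt T$.

For the queue, $S=\{T_0+1,\ldots,T\}$ has $J\lesssim T/\sigma$, so
$\Gamma_{\rm del}(S)\gtrsim\sigma$.  Corollary~\ref{cor:aggregate} gives
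$\Psi\lesssim\sigma$.

For the stack, zero-delay rounds need distinct piercing times, so
$m\le J+\sigma$.  If $S$ contains no delayed round, then
$\Gamma_{\rm del}(S)\le1$.  Otherwise $n>T/2$, and
$\Gamma_{\rm del}(S)\le2(J+\sigma^2)/n\lesssim\sqrt T$.  Now apply
Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of the small-capacity obstruction}

For $0\le i\le C$, let $J_i=g^{2\cdot5^{C-i}}$ and $m_i=\sqrt{J_0/J_i}$.  A
level-$0$ block is a single round with delay zero, called its \emph{header}.
For $i\ge1$, a level-$i$ block consists of $m_i$ header rounds followed by
$J_{i-1}/J_i$ blocks of level $i-1$.  Its headers expire at its last round.
The horizon consists of $J_C$ blocks of level $C$.  There are $J_i$ blocks of
level $i$, so $T=\sum_i\sqrt{J_0J_i}\in[J_0,2J_0]$.

One time pierces at most $m_i$ headers of level $i$.  A set $S$ of depth $J$
therefore has
\[
 |S|\le\sum_im_i\min\{J,J_i\}\le(C+1)\sqrt{J_0J}.
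\]
Since $k=1$ and $N(S)\ge J$, this gives $\Psi(d)\le2(C+1)\sqrt{J_0}$.

Take a learner with worst-case expected regret $R$ on $d$, and run it on
identically zero losses.  For every nonempty set $S$ of rounds,
\begin{equation}\label{eq:miss}
 \Pr(\text{no round of $S$ is observed})\le R/|S| .
\end{equation}
Indeed, consider the two instances with losses $x$ and $-x$ on $S$, and zero
elsewhere.  Their regrets are always nonnegative.  On the event in
\eqref{eq:miss}, the plays agree in all three runs, and the two regrets average
to $|S|$.

Suppose that $R\le2^{-C-1}g\sqrt{J_0}$.  We show by downward induction on $i$
that there are nested blocks $Q_C\supset\cdots\supset Q_i$, of levels
$C,\ldots,i$, such that with probability at least $2^{i-C-1}/J_i$ a header of
each is observed.

There are $g\sqrt{J_0}$ headers of level $C$.  By \eqref{eq:miss}, one of them
is observed with probability at least $1/2$.  Averaging over the $J_C$ blocks
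gives $Q_C$.

For $i\ge1$, the block $Q_i$ contains
$\sqrt{J_0}\,J_i^{3/2}\ge g\sqrt{J_0}\,J_i$ headers of level $i-1$.  By
\eqref{eq:miss}, all of them are missed with probability at most
$2^{-C-1}/J_i\le2^{i-C-2}/J_i$.  Removing this event leaves probability at
least $2^{i-C-2}/J_i$.  Averaging over the $J_{i-1}/J_i$ sub-blocks gives
$Q_{i-1}$.

At $i=0$, with positive probability the learner observes $C+1$ rounds that are
all open at the time of $Q_0$.  This violates the capacity.  Hence
$R_T^*(d)\ge2^{-C-1}g\sqrt{J_0}$, which proves Theorem~\ref{thm:small}.\qed

\end{document}
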